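# The Lifetime of Wavelet Ridges in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet ridge analysis separates oscillations from noise by discarding ridges that complete too few cycles. The length of a spurious ridge, which until now has been assessed by simulation, is shown to have a tail bounded above and below by exponentials. The result holds for any number of channels and for generalized Morse wavelets of order $\beta$ with $\gamma>1$. The noise is stationary and Gaussian, with a spectral matrix comparable to a scalar spectrum whose logarithmic slope is bounded in magnitude by a constant less than $2\beta$. The ridge may have any amplitude, slope, and range of scales. It follows that the longest false ridge in a record of duration $T$ completes on the order of $\log T$ cycles, and that a threshold of this order controls false detections without knowledge of the noise level. True ridges also break. An oscillation with a nondegenerate ridge of $\ell$ cycles is recovered in one piece only once its local signal-to-noise power ratio reaches order $\log\ell$, and this order suffices. The constants in these results are not computed.

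## I. Introduction

When a large collection of time series is searched for oscillations, some will be found by chance. Wavelet ridge analysis [1]–[3] identifies an oscillation with a curve along which the power of a wavelet transform is locally greatest with respect to scale. Noise also produces such curves. The usual remedy is to retain only the long ones. In their multivariate form of the method, Lilly and Olhede [1] require a minimum ridge duration, which they set at six cycles in an application to ocean floats. Whether any such rule is sound depends on how long a ridge can survive in noise.

The deterministic error of the method is treated in [1], [3], while stochastic errors were left for later study [4]. Lilly and Pérez-Brunius [5] addressed false detections by comparing observed ridges with those of a simulated dataset. Algorithms for extracting ridges from noisy transforms go back at least to [6]. The closest rigorous work is that of Liu, Sheu, and Wu [7], [8], who establish uniqueness and local regularity properties of the maximizing scale and bound its displacement at a given time. There is also a theory of isolated features of noise transforms, namely their zeros [9], [10] and local maxima [11], [12]. None of these works bounds the lifetime of a ridge, or shows that it is finite.

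This paper proves that the lifetime has an exponential tail, for Morse wavelets with $\gamma>1$ and a class of Gaussian noises that includes white, power-law, and Matérn noise of sufficiently moderate slope. There are two difficulties. A ridge may wander through all scales, so it has exponentially many possible itineraries and no finite barrier must stop it. In addition, the transform is real-analytic. Any open piece of it determines the whole, so a ridge never meets fresh randomness.

The main new device is a perturbation that ends a given ridge at a chosen place while remaining negligible at earlier times. A long ridge could be cut in this way at very many different sets of places, and the places can almost be read back from the perturbed transform. This forces long ridges to be rare. The counting principle is that of the pattern theorems of Kesten [13] and Madras [14]. We also use sprinkling, a standard device of percolation theory, and the lower bounds adapt the barrier method of Nazarov and Sodin [15].

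Section II gives the model and the main theorem. Section III describes how a ridge is followed through a perturbation, and Section IV shows that a ridge has few fragile places. The upper bound is proved in Section V. The lower bound and the consequences for detection occupy Section VI. Two calculations are deferred to the appendices.

## II. Background

This section specifies the wavelets and the noise, states the main theorem, and collects the Gaussian estimates used in its proof.

### A. Statement of the Problem

An observed $N$-channel series is the sum of a deterministic signal and noise. Up to a constant factor, the transform used in [1] of a series with Fourier transform $X(\omega)$ is
$$
\int_0^\infty \Psi(s\omega)X(\omega)e^{i\omega t}\,d\omega,\qquad \Psi(\omega)=\omega^\beta e^{-\omega^\gamma}. \tag{1}
$$
We assume $\beta>0$ and $\gamma>1$ throughout. This includes the family $\gamma=3$ used in [1]. The peak frequency is $\omega_\psi=(\beta/\gamma)^{1/\gamma}$. The transform of the observations is the $\mathbb C^N$-valued function
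$$
w(t,s)=u(t,s)+\xi(t,s),
$$
where $u$ is due to the signal and $\xi$ to the noise.

As in [1], a *ridge point* is a solution of
$$
\partial_s\|w\|^2=0,\qquad \partial_s^2\|w\|^2<0 .
$$
By the implicit function theorem, each connected component of the set of ridge points is the graph of a smooth function $\hat s(t)$ on an open interval. Such a component is a *ridge*, and a compact piece of it is an *arc*. Its *length* is the number of cycles completed at the frequency associated with its scale,
$$
\frac1{2\pi}\int\frac{\omega_\psi}{\hat s(t)}\,dt .
$$
Numerical implementations also limit the slope and the range of scales, which can only shorten a ridge.

### B. The Noise Model

Stationary zero-mean Gaussian noise with spectral matrix $S(\omega)$, possibly a generalized process, has the transform
$$
\xi(t,s)=\int_0^\infty\Psi(s\omega)e^{i\omega t}S^{1/2}(\omega)\,dZ(\omega),
$$
where $dZ$ is standard circular white noise in $\mathbb C^N$.

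**Definition 1 (Admissible Noise).** The noise is *admissible* if there are a positive function $\sigma$ and constants $C_S\ge1$ and $0\le\alpha<\beta$ such that
$$
C_S^{-1}\sigma^2(\omega)I\le S(\omega)\le C_S\sigma^2(\omega)I,\qquad
\lambda^{-\alpha}\le\frac{\sigma(\lambda\omega)}{\sigma(\omega)}\le\lambda^{\alpha}
$$
for all $\omega>0$ and $\lambda\ge1$.

Examples are $\sigma=1$, $\sigma=\omega^{-\alpha}$, and $\sigma=(1+\omega^2)^{-\alpha/2}$. The channels may be correlated, and $S$ need only be measurable. By smoothing $\log\sigma$ as a function of $\log\omega$ and enlarging $C_S$, we may assume that its derivatives of every positive order are bounded.

The noise is always taken to be admissible. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $N,\beta,\gamma,\alpha,C_S$ and on parameters that have already been fixed.

### C. Cells and Local Coordinates

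The time/scale plane is tiled by the closed *cells*
$$
Q=[t_Q,t_Q+s_Q]\times[s_Q,2s_Q],\qquad s_Q\in2^{\mathbb Z},\quad t_Q\in s_Q\mathbb Z .
$$
Joining cells that touch gives a graph of bounded degree. Connected sets of cells, and distances between cells, refer to this graph.

The *local version* at $Q$ of a function $v(t,s)$ is
$$
v_Q(t,s)=\kappa_Q^{-1}v(t_Q+s_Qt,\,s_Qs),\qquad \kappa_Q=s_Q^{-1/2}\sigma(1/s_Q).
$$
Here $\kappa_Q$ is the order of magnitude of the noise in $Q$. In local coordinates the cell is $[0,1]\times[1,2]$. Let $Q'$ and $Q''$ be the squares obtained by adding borders of width $1/4$ and $1/2$. Let $U$ be the set of points of $\mathbb C^2$ within a fixed distance of $Q''$, small enough that $|\arg s|<\pi/(8\gamma)$ on $U$.

A *field* is a $\mathbb C^N$-valued function whose local versions extend holomorphically to $U$. For a field, put
$$
\|v\|_Q=\sup_U\|v_Q\|,\qquad M_Q(v)=1+\|v\|_Q,\qquad F=\Re\{v_Q^H\,\partial_sv_Q\}.
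$$
We call $F$ the *ridge function* of $v$ in $Q$. Ridge points are the solutions of $F=0$, $F_s<0$. By Cauchy's estimates, derivatives of any fixed order on $Q''$ are at most $C\|v\|_Q$ for $v_Q$ and at most $CM_Q^2$ for $F$.

The quantity $\|u\|_Q$ measures the local signal-to-noise amplitude ratio. For a sinusoid, for example, it is bounded over all cells.

### D. The Main Result

**Theorem 1 (Exponential Lifetime).** *Let $\gamma>1$ and let the noise be admissible. For a cell $O$ and $\ell\ge1$, let $p_O(\ell)$ be the probability that some ridge of $w$ meeting $O$ has length at least $\ell$.*

*(a) If $\sup_Q\|u\|_Q\le A$, then $p_O(\ell)\le Ce^{-c\ell}$, with constants that may depend on $A$.*

*(b) If $u=0$, then also $p_O(\ell)\ge e^{-C\ell}$.*

*The constants do not depend on $O$.*

In particular, under the hypothesis of (a), almost surely every ridge has finite length. That hypothesis is in force in Sections IV and V.

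### E. Fundamentals

A *shift* is a transform $h$ of the form (1) for which
$$
\|h\|_*^2=2\int_0^\infty X^HS^{-1}X\,d\omega<\infty .
$$
Let $\langle\xi,h\rangle$ be the associated real Gaussian linear functional, which has variance $\|h\|_*^2$. Three standard facts will be used.

1. *The Cameron–Martin formula* [16]. The law of $\xi+h$ has density $\exp(\langle\xi,h\rangle-\|h\|_*^2/2)$ with respect to that of $\xi$. Hence $\mathbb P(\xi-h\in\mathcal K)\ge e^{-\|h\|_*^2/2}\,\mathbb P(\xi\in\mathcal K)$ for symmetric sets $\mathcal K$.
2. *Gaussian concentration* [16]. Suppose $|\Phi(\xi+h)-\Phi(\xi)|\le\lambda\|h\|_*$ for all shifts. Then $\Phi$ deviates from its mean by $r$ or more in a given direction with probability at most $e^{-r^2/2\lambda^2}$.
3. *The Gaussian correlation inequality* [17]. The probability that $\xi$ lies in several closed symmetric convex sets is at least the product of the separate probabilities.

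Events that assert the existence of an arc are projections of Borel sets, and are measurable in the completed probability space.

The *jet* of a field at a point of $Q$ is the value of $(v,v_s,v_{ss},v_{sss},v_t,v_{ts})\in\mathbb C^{6N}$ for its local version.

**Lemma 1.** *(a) We have $\mathbb E\|\xi\|_Q^2\le C$, and $\sum_Q\|h\|_Q^2\le C\|h\|_*^2$ for every shift.*

*(b) Outside an event of probability $e^{-n}$, every connected set of at most $n$ cells containing $O$ satisfies $\sum\|\xi\|_Q^2\le Cn$.*

*(c) There is a constant $R_0$ such that the jets of $\xi$ at any $k$ points, taken from cells at mutual distances at least $R_0$, have a joint density bounded by $C^k$.*

Parts (a) and (c) are proved in Appendix A. For (b), fix a set of $n$ cells. By (a), the function $(\sum\|\xi\|_Q^2)^{1/2}$ has mean at most $C\sqrt n$ and Lipschitz constant at most $C$. There are at most $C^n$ connected sets of $n$ cells containing $O$. Concentration and a union bound give the claim.

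## III. Following a Ridge Through a Perturbation

This section is deterministic. Suppose that a ridge of $w$ is perturbed slightly, except at a few obstacles. We show that the perturbed field $v$ alone determines a short list of possible positions for the obstacles. Throughout, $\eta$ is a small positive number and $L=\log(1/\eta)$.

### A. Shadows

Let $\Gamma$ be an arc of $w$. The *quality* of a cell $Q$ met by $\Gamma$ is
$$
q(Q)=\min\Big\{1/M_Q(w),\ \min_{\Gamma\cap Q}(-F_s)\Big\}.
$$
The cell is *$\eta$-weak* if $q(Q)<\eta$.

Let $\widetilde F$ be the ridge function of another field $v$. The *shadow* of $z\in\Gamma$ is the zero of $\widetilde F$, if there is one, that is joined to $z$ by a vertical segment on which $\widetilde F_s<0$. It is unique, it is a ridge point of $v$, and it does not depend on which cell supplies the coordinates.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $z\in\Gamma\cap Q$, and suppose that*
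$$
\|\partial_s^j(v-w)_Q\|\le c_0\,q(Q)^5,\qquad j=0,1,2, \tag{2}
$$
*on the vertical section of $Q''$ through $z$. Then $z$ has a shadow within local distance $1/4$, at which $-\widetilde F_s\ge q(Q)/4$. If every point of a subarc has a shadow, the shadows form an arc of $v$.*

*Proof.* Write $q=q(Q)$. Since $|F_{ss}|\le Cq^{-2}$, we have $F_s\le-q/2$ on a vertical interval of half-length $cq^3$ about $z$. At its ends, $F$ has opposite signs and magnitude at least $cq^4/2$. Under (2), both $F$ and $F_s$ change by at most $Cc_0q^4$. This proves the first claim for small $c_0$. By the implicit function theorem, the property defining a shadow persists under a small change of time. The shadow therefore depends continuously on $z$. ∎

### B. The Number of Ridges in a Cell

If $M_Q(v)\le2/\eta$, the ridge points of $v$ in $Q'$ at which its ridge function satisfies $-F_s\ge\eta/4$ are called the *regular points of $Q$*. If $M_Q(v)>2/\eta$, the cell has no regular points.

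**Lemma 3.** *The regular points of $Q$ are covered by at most $CL^2$ arcs contained in $Q''$.*

*Proof.* The function $F$ extends holomorphically to a fixed neighborhood of $Q''$, with bound $C\eta^{-2}$. Truncating its Chebyshev expansion gives a polynomial $\Pi$ of degree at most $CL$ such that $|\Pi-F|$ and $|\Pi_s-F_s|$ are at most $\eta^6$ on $Q''$. Every regular point lies in
$$
\{z\in Q':\ |\Pi(z)|\le\eta^6,\ \Pi_s(z)\le-\eta/5\}.
$$
A planar set defined by non-strict polynomial inequalities of total degree $D$ has at most $(D+1)(D+2)/2$ components [18]. The set above therefore has at most $CL^2$.

At each of its points, $|F|\le2\eta^6$, and $F_s\le-\eta/12$ on a vertical interval of half-length $c\eta^3$. This interval contains exactly one zero of $F$. The map to that zero is continuous and fixes the regular points. It carries each component onto an arc. ∎

### C. Routes

We say that a ridge *ends in $Q'$* if some final portion of it lies in $Q'$. A *route* of $v$ at level $\eta$ is a finite rooted tree whose vertices are labeled by cells, with root $O$. Each edge, from a parent $Q$ to a child $P$, is of one of three kinds.

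- A *step*: $P$ touches or equals $Q$.
- A *run of span $r$*: an arc of $v$ starts at a regular point of $Q$, meets at most $r$ cells, and has its last point in $P$.
- A *terminal edge*: the ridge through a regular point of $Q$ ends in $P'$.

By Lemma 3, the numbers of possible children are at most $C$, $CL^2r$, and $CL^2$, respectively. Consider routes with at most $m$ edges and at most $d\ge1$ runs, of total span at most $D\ge d$. Their number is at most
$$
(CL^2)^m\,(CD/d)^{2d}. \tag{3}
$$
Indeed, there are at most $C^m$ choices of tree and kinds of edge. For $j\le d$ runs,
$$
\sum_{r_1+\dots+r_j\le D}r_1\cdots r_j\le e^d\Big(\sum_{r\ge1}re^{-rd/D}\Big)^j\le e^d(D/d)^{2d}.
$$

Now let $\Gamma$ be an arc of $w$ that starts in $O$ and meets at most $n$ cells. An *obstacle* is a finite connected set $B$ of cells, together with a nonempty closed set of times at which $\Gamma$ lies in a cell of $B$.

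**Lemma 4.** *Let at most $2n$ obstacles be given. Suppose that at each time belonging to none of them, every cell $Q$ containing the point of $\Gamma$ satisfies $q(Q)\ge\eta$, $M_Q(v)\le2/\eta$, and (2). Then some route of $v$ contains all the cells of all the obstacles. It has at most $C\sum|B|$ edges, at most one run per obstacle, and total span at most $CL^2n$.*

*No run is needed for an obstacle $B$ if its first time is preceded by an interval free of obstacles whose shadow lies on a ridge that ends in $P'$ for some $P\in B$.*

*Proof.* Regard $O$, with the initial time, as obstacle zero. Order the others by their first times $b_i$. Let $a_i$ be the latest time, not after $b_i$, that belongs to an obstacle earlier in the order. The intervals $(a_i,b_i)$ are disjoint and free of obstacles. Call the corresponding parts of $\Gamma$ *legs*.

Attach the obstacles in order. If $a_i=b_i$, the new obstacle touches an earlier one. Otherwise, take a compact part of the leg whose ends lie in cells touching the earlier obstacle and the new one. By Lemma 2 its shadow starts at a regular point. One run and a bounded number of steps therefore join the two obstacles. In the case described last in the lemma, a terminal edge replaces the run. Further steps reach the remaining cells of the obstacle.

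It remains to bound the total span. A shadow meets at most $C$ times as many cells as its leg. The points of the legs in a cell $Q$ are regular for $w$, so they are covered by $CL^2$ arcs in $Q''$. Of the legs that meet one such arc, all but the last have their right endpoints on it. Each endpoint lies in $Q''$ for boundedly many $Q$. Summing over the cells of $\Gamma$ bounds the number of incidences between legs and cells by $CL^2n+Cn$. ∎

## IV. The Scarcity of Weak Cells

A distant perturbation can alter the course of a ridge in a weak cell. This section shows that the proportion of weak cells along a ridge decays faster than any power of $1/L$.

**Proposition 1.** *For each $K\ge0$ there is $\eta_K>0$ such that the following holds for $\eta<\eta_K$. Outside an event of probability $Ce^{-cn}$, every arc of $w$ that starts in $O$ and meets at most $n$ cells has at most $nL^{-K}$ cells that are $\eta$-weak. Here $c$ and $C$ may depend on $K$ and $\eta$.*

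### A. The Form of a Weak Point

A ridge that comes close to a fold and survives must satisfy an additional constraint. Suppose that $M_Q(w)\le M$, where $M^3\eta^{1/4}$ is small, and that $Q'$ contains no endpoint of $\Gamma$. Suppose also that $-F_s<\eta$ at some $z\in\Gamma\cap Q$.

Follow the flow $(\dot t,\dot s)=(-F_s,F_t)$ from $z$ for flow times $|r|\le\eta^{1/2}$. It remains in $Q'$, and hence on $\Gamma$. Along it the function $f=-F_s$ is positive, with $f(0)<\eta$ and $|\ddot f|\le CM^6$. Taylor's formula gives $|\dot f(0)|\le CM^6\eta^{1/2}$. Since $\dot f=F_sF_{st}-F_{ss}F_t$, one of $|F_{ss}|$ and $|F_t|$ is at most $CM^3\eta^{1/4}$ at $z$.

Fix a grid of $C\eta^{-1/2}$ points in $Q$, with mesh at most $\eta^{1/4}$. At the grid point nearest to $z$, the jet has norm at most $CM$ and satisfies
$$
|F|,\quad|F_s|,\quad\min\{|F_{ss}|,|F_t|\}\ \le\ \rho\equiv CM^3\eta^{1/4}. \tag{4}
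$$

The set of these jets has volume at most $CM^C\rho^{5/2}$, where the exponent of $M$ depends only on $N$. To see this, write
$$
\begin{aligned}
F&=\Re\{w^Hw_s\},& F_s&=\|w_s\|^2+\Re\{w^Hw_{ss}\},\\
F_{ss}&=\Re\{3w_s^Hw_{ss}+w^Hw_{sss}\},\qquad& F_t&=\Re\{w_t^Hw_s+w^Hw_{ts}\}.
\end{aligned}
$$
If $\|w\|=r$, the condition on $F_s$ gives $\|w_s\|^2\le\rho+CMr$. The range $r\le\rho$ thus contributes at most $CM^C\rho^{3N}$.

For $r>\rho$, the conditions successively confine $w_s$, then $w_{ss}$, then either $w_{sss}$ or $w_{ts}$, to slabs of width $2\rho/r$. A second real coordinate of $w_s$ is at most $C(Mr)^{1/2}$ in magnitude. This range contributes at most
$$
CM^C\int_\rho^{CM}(\rho/r)^3\,r^{1/2}\,r^{2N-1}\,dr\le CM^C\rho^{5/2}.
$$

### B. Proof of Proposition 1

The case $K=0$ is trivial. We pass from $K$ to $K+\frac12$, and may assume that $n$ is large.

Put $\eta_1=\eta^\nu$ and $\epsilon=\eta_1^7$, where $\nu>0$ is a small constant depending only on $N$. With independent copies $\xi'$ and $\xi''$ of the noise, write
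$$
w=v+\epsilon\xi',\qquad v=u+\sqrt{1-\epsilon^2}\,\xi'' .
$$
Exclude the exceptional events of Lemma 1(b) for $w-u$ and for $\xi'$, and that of the induction hypothesis at level $\eta_1$.

Given $\Gamma$, make an obstacle of each cell it meets that is $\eta_1$-weak or has $\|\xi'\|_Q>1/\eta_1$, with all the times spent in that cell. There are at most $d=\lceil CnL^{-K}\rceil$ obstacles. In the other cells of $\Gamma$ we have $\|v-w\|_Q\le\eta_1^6$, so Lemma 4 applies at level $\eta_1$. By (3), every subset of the obstacles belongs to a list of at most $L^{Cd}$ sets of cells, and this list depends only on $v$.

Suppose that $\Gamma$ has more than $nL^{-K-1/2}$ cells that are $\eta$-weak. All of them are obstacles. Discard the at most $C\eta_1^2n$ cells with $M_Q(w)>1/\eta_1$, and the boundedly many for which $Q'$ contains an endpoint. From the rest choose
$$
k=\lceil cnL^{-K-1/2}\rceil
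$$
cells at mutual distances at least $R_0$. They form a set on the list, and each contains a grid point satisfying (4) with $M=1/\eta_1$.

Now condition on $v$, and fix a listed set of $k$ cells with this separation. By Lemma 1(c), the jets of $w$ at one grid point per cell have conditional density at most $(C\epsilon^{-12N})^k$. The probability that all $k$ cells contain a jet of the kind described in (4) is therefore at most
$$
\big(C\eta^{-1/2}\epsilon^{-12N}M^C\rho^{5/2}\big)^k\le\big(C\eta^{1/8-C\nu}\big)^k\le e^{-kL/10},
$$
provided $\nu$ and then $\eta$ are small. A union bound over the list gives
$$
\exp\big\{CnL^{-K}\log L-cnL^{-K+1/2}\big\}.
$$
This is exponentially small in $n$ once $L$ is large. ∎

## V. The Termination of Ridges

In this section Theorem 1(a) is proved. We describe the perturbations that end a ridge, find many sites at which they can be applied together, and then count.

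### A. Terminating Packets

The influence of a cell $P$ on a cell $Q$ will be measured by
$$
J(P,Q)=e^{-\Delta^{1/3}},\qquad \Delta=\log_+\frac{s_P}{s_Q}+\frac{s_Q}{s_P}+\frac{|t_Q-t_P|}{s_P}.
$$
This tends to zero uniformly as the distance between the cells grows. For fixed $Q$ and $x\ge1$, the condition $\Delta\le x$ allows at most $Cx$ scales and $Cx$ cells at each scale. Hence
$$
\#\{P:\Delta\le x\}\le Cx^2,\qquad \sum_PJ(P,Q)^{1/2}\le C. \tag{5}
$$

A *packet* is a fixed function of the form (1). Placing it at $P$ gives the field $h^P$ whose local version at $P$ is that function.

**Proposition 2.** *For all small $\mu,\epsilon>0$ there are a finite family of packets and constants $C_1,\epsilon'>0$ with the following properties.*

*(a) For any choice of one packet per cell, and any real coefficients $c_P$,*
$$
\|h^P\|_Q\le C_1J(P,Q),\qquad \Big\|\sum_Pc_Ph^P\Big\|_*^2\le C_1\sum_Pc_P^2 .
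$$

*(b) Let an arc $\Gamma$ of a field $w$ meet $P$, with $q(P)\ge\mu$ and no endpoint in $P'$. Then there are a packet $h^P$ and a time $t^P$, at which $\Gamma$ is within local distance $1/8$ of $P$, such that*
$$
\|\partial_s^j(h^P)_Q\|\le\epsilon J(P,Q),\qquad j=0,1,2, \tag{6}
$$
*for every $Q$, at all points of $Q''$ not later than $t^P$. Moreover, if $\|v-w-h^P\|_P\le\epsilon'$, then the point of $\Gamma$ at time $t^P$ has a shadow in $v$, and the ridge through that shadow ends in $P'$.*

The construction is given in Appendix B. The packet is concentrated near a complex frequency $\omega_0$ for which $\omega_0^\gamma$ is imaginary. Its transform oscillates rapidly in scale and grows rapidly in time, so that the ridge encounters an almost vertical front.

### B. The Choice of Sites

Consider an arc $\Gamma$ that starts in $O$ and meets between $0.9n$ and $n$ cells, with $n$ large. The parameters will be fixed in this order: a level $\mu$, the packets, a radius $R$, an exponent $K$, and a level $\eta$.

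Put $\mu_i=\mu^{2^i}$ and $L_i=\log(1/\mu_i)$. The level $\eta$ will be $\mu_I$ for a large integer $I$. Exclude the exceptional events of Proposition 1 with exponent $7$ at the levels $\mu_0,\dots,\mu_I$, and with exponent $K$ at level $\eta$.

Call $P$ *spoiled* if, for some $i\le I$, there is a $\mu_i$-weak cell $Q$ with $J(P,Q)\ge\mu_i^{40}$. By (5), the number of spoiled cells is at most
$$
\sum_i nL_i^{-7}\cdot CL_i^6\le Cn/L_0 .
$$
Fix $\mu$ so small that this is at most $n/2$, and that $J(P,Q)\ge\mu^{40}$ whenever $Q$ touches or equals $P$. This choice does not depend on $I$.

If $P$ is unspoiled, then neither $P$ nor any cell touching it is $\mu$-weak. Furthermore,
$$
J(P,Q)^{1/4}\le\big(q(Q)/\mu\big)^5\qquad\text{whenever }q(Q)\ge\eta. \tag{7}
$$
This is trivial if $q(Q)\ge\mu$. If $\mu_{i+1}\le q(Q)<\mu_i$, it follows from $J(P,Q)<\mu_i^{40}\le q(Q)^{20}$.

Next fix the packets, with $\epsilon\le c_0\mu^5/2$. The proof of Lemma 1(b), with Proposition 2(a) in place of Lemma 1(a), gives $\sum_P\langle\xi,h^P\rangle^2\le Cn$ along $\Gamma$ for each packet, outside an exponentially unlikely event. Exclude this event too. Then all but $n/8$ cells of $\Gamma$ satisfy
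$$
|\langle\xi,h^P\rangle|\le C\quad\text{for every packet.} \tag{8}
$$

Let $B_P$ be the set of cells within distance $R$ of $P$, and let $\tau_R$ be the supremum of $J(P,Q)$ over $Q\notin B_P$. By (5) and (7), packets placed at unspoiled cells satisfy
$$
\sum_{P:\,Q\notin B_P}\|h^P\|_Q\le CC_1\tau_R^{1/4}\big(q(Q)/\mu\big)^5\qquad\text{whenever }q(Q)\ge\eta. \tag{9}
$$
Fix $R\ge2$ so large that this is at most $\epsilon'$, and that these packets contribute at most $c_0q(Q)^5/2$ to the left side of (2).

At least $n/4$ cells of $\Gamma$ are unspoiled, satisfy (8), and have no endpoint in $P'$. Among them choose at least $c_1n$ for which the sets $B_P$ are disjoint, and call these the *sites*. Give each site its packet from Proposition 2(b). All constants fixed so far are independent of $K$ and $\eta$.

### C. Recovery of the Sites

Put
$$
d=\lceil nL^{-K}\rceil,\qquad k=\lceil nL^{1-K}\rceil,
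$$
where $K\ge2$ and $L$ is large. Choose any $k$ sites, let $h$ be the sum of their packets, and put $v=w+h$.

We apply Lemma 4 with two kinds of obstacle. The first consists of the at most $d$ cells that are $\eta$-weak, each with all the times spent in it. The second consists of the sets $B_P$ for the chosen sites, each with the times $t\ge t^P$ spent in it.

At any other time, a cell $Q$ containing the point of $\Gamma$ has $q(Q)\ge\eta$. It belongs to at most one chosen $B_P$, and in that case $t<t^P$. Thus (6), (7), and (9) imply (2). Also $M_Q(v)\le1/\eta+CC_1\le2/\eta$.

At time $t^P$ the arc lies only in cells that touch or equal $P$. This time therefore belongs to no other obstacle, and is preceded by an interval free of obstacles. By (9) and Proposition 2(b), the shadow of that interval lies on a ridge that ends in $P'$. Hence only obstacles of the first kind require runs.

The chosen sites consequently lie on a route of $v$ with at most $Ck$ edges, at most $d$ runs, and total span at most $CL^2n$. Let $\mathcal L(v)$ list all ways of choosing $k$ cells on such a route and assigning a packet to each. We denote an entry by its shift $h$. By (3),
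$$
|\mathcal L(v)|\le(CL^2)^{Ck}\,(CL^{K+2})^{2d}\le L^{C_2k}. \tag{10}
$$
The constant $C_2$ is independent of $K$. This is because $d\le2k/L$, so that the second factor is at most $2^k$ when $L$ is large in terms of $K$.

### D. Proof of the Upper Bound

Let $E_n$ be the event that an arc as above exists and none of the excluded events occurs. On $E_n$ there are at least
$$
\binom{\lceil c_1n\rceil}{k}\ge(cL^{K-1})^k
$$
choices of $h$ for which $h\in\mathcal L(w+h)$ and $\langle\xi,h\rangle\le Ck$.

Every sum of $k$ packets at distinct cells has $\|h\|_*^2\le C_1k$. For each fixed sum, the Cameron–Martin formula therefore gives
$$
\mathbb P\big(h\in\mathcal L(w+h),\ \langle\xi,h\rangle\le Ck\big)\le e^{Ck}\,\mathbb P\big(h\in\mathcal L(w)\big).
$$
Sum over the countably many choices of $k$ cells and packets. By (10),
$$
(cL^{K-1})^k\,\mathbb P(E_n)\le e^{Ck}\,\mathbb E|\mathcal L(w)|\le e^{Ck}L^{C_2k}.
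$$
Fix $K=C_2+2$, and then fix $\eta$ sufficiently small. We obtain $\mathbb P(E_n)\le2^{-k}\le e^{-cn}$. The finitely many excluded events are also exponentially unlikely.

A point lies in at most four cells. A ridge that meets more than $n$ cells after a visit to $O$ thus contains an arc of the kind considered. The part of the ridge before the visit is treated by passing to $\overline{w(-t,s)}$, which satisfies the same hypotheses. Finally, each cell contributes at most $\omega_\psi/2\pi$ to the length. This proves Theorem 1(a). ∎

## VI. Application

This section proves the lower bound in Theorem 1. It then determines the order of the duration threshold, and of the signal strength needed to pass it. The assumptions that $\gamma>1$ and that the noise is admissible remain in force.

### A. Imitation of a Signal by Noise

**Lemma 5.** *There is a constant $C_0$ with the following property. Take $m$ disjoint sets of at most $n$ cells each, and shifts $h_1,\dots,h_m$ with $\|h_i\|_*^2\le G$. The event that $\|\xi-h_i\|_Q\le C_0$ throughout the $i$th set has probability at least $2^{-n}e^{-G/2}$. The probability that none of these events occurs is at most $\exp(-cm4^{-n}e^{-G})$.*

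*Proof.* Choose $C_0$ so that $\mathbb P(\|\xi\|_Q\le C_0/2)\ge1/2$ for all $Q$. The correlation inequality and the Cameron–Martin formula give the first claim, even with $C_0/2$ in place of $C_0$. Now put
$$
\Phi=\sum_i\Big(C_0-\max_Q\|\xi-h_i\|_Q\Big)_+,
$$
where the maximum is over the $i$th set. Its mean is at least $cm2^{-n}e^{-G/2}$. By Lemma 1(a) and the Cauchy–Schwarz inequality, its Lipschitz constant is at most $C\sqrt m$. Concentration gives the stated bound on $\mathbb P(\Phi=0)$. ∎

Take a row of $n$ consecutive cells at one scale, in the local coordinates of the first. Let $Y$ be a smooth probability density on $[-1,1]$ and let $\omega_1=2\omega_\psi/3$. The spectrum $nY(n(\omega-\omega_1))$, placed in one channel, gives a shift $h$ with $\|h\|_*^2\le Cn$. Along the row it equals
$$
\Psi(s\omega_1)e^{i\omega_1t}\int Y(y)e^{iyt/n}\,dy+O(1/n)
$$
in the local norms. The integral has modulus at least $1/2$ for $0\le t\le n$. The leading term therefore has the ridge $s=3/2$, with quality bounded below.

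Let $n$ and a constant $a$ be large. By Lemma 2, if $\|\xi-ah\|_Q\le C_0$ along the row, then $\xi$ has an arc of length at least $cn$ that starts in the first cell and stays within the row. By Lemma 5 this has probability at least $e^{-Cn}$. This proves Theorem 1(b). ∎

### B. The Longest False Ridge

Consider the window $[0,T]\times[s_-,s_+]$ with $4s_-\le s_+\le T$, and put $T_*=T/s_-$.

**Theorem 2.** *Let $u=0$, and let $\ell_{\max}$ be the supremum of the lengths of the ridges that meet the window. For $0<\varepsilon<1$,*
$$
\mathbb P\big(\ell_{\max}\ge C\log(T_*/\varepsilon)\big)\le\varepsilon .
$$
*For large $T_*$,*
$$
\mathbb P\big(\ell_{\max}\le c\log T_*\big)\le e^{-\sqrt{T_*}}.
$$
*Both bounds also hold if only arcs inside the window are counted.*

*Proof.* The window meets at most $CT_*$ cells, so the first bound follows from Theorem 1(a). It also contains at least $cT_*/n$ disjoint rows of $n$ cells, for $n$ of order $\log T_*$. By Lemma 5 and the preceding construction, the probability that no row carries an arc of length $cn$ is at most $\exp(-cT_*e^{-Cn}/n)$. Take $n$ to be a small multiple of $\log T_*$. ∎

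Any fixed minimum duration thus admits false ridges with probability tending to one as the record grows. The threshold
$$
\ell_*=C\log(T_*/\varepsilon)
$$
has false detection probability at most $\varepsilon$, and its order in $T_*$ cannot be reduced. The same threshold serves for every admissible spectrum with given $\alpha$ and $C_S$, whatever its overall level.

### C. The Survival of a True Ridge

Let $u=Au_0$ with $A\ge1$. Suppose that $u_0$ has an arc $\Gamma_0$ that meets exactly $n$ cells, each of quality at least $q_0>0$. Then $A^2$ is comparable to the local signal-to-noise power ratio along $\Gamma_0$. An arc of $w$ *follows* $\Gamma_0$ if its scale stays within 25% of the scale of $\Gamma_0$. We say that $\Gamma_0$ is *recovered* if one arc follows it over its whole duration.

**Theorem 3.** *With constants that may depend on $q_0$ but not on $A$ or $n$,*
$$
1-Cne^{-cA^2}\ \le\ \mathbb P(\Gamma_0\text{ is recovered})\ \le\ \exp\big(-cne^{-CA^2}\big).
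$$

*Proof.* The ridges of $w$ are those of $u_0+\xi/A$. By Lemma 2, recovery occurs if $\|\xi\|_Q\le cA$ in all $n$ cells. Concentration and a union bound give the first inequality.

For the second, choose a point of $\Gamma_0$ in each cell $Q_i$, at local time $t_i$. Let $h_i$ have local spectrum $Y(\omega)e^{-i\omega t_i}$ in one channel, where $Y$ is now a fixed smooth probability density supported in $(2\omega_\psi,3\omega_\psi)$. At time $t_i$ this transform is positive and has negative scale derivative across $Q_i''$. Its ridge function is therefore at most $-c$ on that vertical section.

Let $a$ be a large constant. If $\|\xi-aAh_i\|_{Q_i}\le C_0$, then $w/(aA)$ differs from $h_i$ by at most $(q_0^{-1}+C_0)/a$ in the local norm. The section then contains no ridge point of $w$, and recovery fails. Apply Lemma 5 to the $n$ single cells, with $G=CA^2$. ∎

Since $\Gamma_0$ has bounded slope in local coordinates, $n$ is comparable to its length once that length exceeds one. An oscillation of $\ell$ cycles is therefore recovered with high probability when $A^2\ge C\log\ell$, and with vanishing probability when $A^2\le c\log\ell$.

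Now fix $\varepsilon$, let $T_*\to\infty$, and suppose that the length of $\Gamma_0$ lies between $2\ell_*$ and a fixed multiple of $\ell_*$. If $A^2\ge C\log\log T_*$, an arc following $\Gamma_0$ passes the threshold with probability tending to one.

If $A^2\le c\log\log T_*$, that probability tends to zero. To see this, cut $\Gamma_0$ into boundedly many pieces of length $\ell_*/4$, with a shorter remainder. A passing arc must recover one of the full pieces, and Theorem 3 applies to each.

For comparison, Lemma 5 applied to single cells shows that noise alone reaches a local power of order $\log T_*$ somewhere in the window. A test of duration can thus detect oscillations much weaker than the largest noise peaks.

## VII. Conclusion

For Morse wavelets with $\gamma>1$ and admissible Gaussian noise, the length of a spurious ridge has an exponential tail in any number of channels. This supplies a basis for the minimum-duration rule of ridge analysis. The minimum must grow as the logarithm of the record length. The signal-to-noise power ratio needed to produce a ridge of that duration grows only as the iterated logarithm.

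The constants obtained from the proof are far too conservative for numerical use, so simulation as in [5] is still needed to calibrate a threshold. It has not been shown that $-\ell^{-1}\log p_O(\ell)$ converges. The wavelets with $\gamma\le1$, including the Cauchy family, and non-Gaussian noise are also not covered.

## Appendix A: Almost Orthogonality of the Cells

Suppose that functions $f_Q$ on $(0,\infty)$ satisfy
$$
|f_Q(\omega)|+|\omega f_Q'(\omega)|\le C\min\{\omega^{\beta-\alpha},\omega^{-1}\}. \tag{11}
$$
We claim that
$$
\int_0^\infty\Big|\sum_Qc_Q\,s_Q^{1/2}f_Q(s_Q\omega)e^{i\omega t_Q}\Big|^2d\omega\le C\sum_Q|c_Q|^2 . \tag{12}
$$

Use a smooth partition of unity to split each $f_Q$ into pieces supported in $[2^{m-1},2^{m+1}]$, $m\in\mathbb Z$. Put $a_m=\min\{2^{m(\beta-\alpha)},2^{-m}\}$. By Plancherel's theorem, the Fourier transform $\hat f$ of the $m$th piece satisfies
$$
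\int(1+4^mt^2)|\hat f(t)|^2\,dt\le Ca_m^22^m .
$$
At scale $s_Q=1$ the times $t_Q$ are the integers, and
$$
\sum_{j\in\mathbb Z}\big(1+4^m(t-j)^2\big)^{-1}\le C(1+2^{-m}).
$$
The Cauchy–Schwarz inequality in the time domain now gives (12) for the $m$th pieces at this scale, with constant $Ca_m^2(1+2^m)$. By dilation the same holds at each scale. For fixed $m$, the frequency supports belonging to different scales have bounded overlap. Since $\sum_ma_m(1+2^m)^{1/2}<\infty$, the triangle inequality proves (12).

*Proof of Lemma 1(a).* Put $\sigma_Q(\omega)=\sigma(\omega/s_Q)/\sigma(1/s_Q)$. This function and its reciprocal are at most $\max\{\omega^\alpha,\omega^{-\alpha}\}$. For $(t,s)\in U$, the function
$$
f_Q(\omega)=\sigma_Q(\omega)\Psi(s\omega)e^{i\omega t} \tag{13}
$$
satisfies (11). A shift with spectrum $X$ has the local value
$$
h_Q(t,s)=\int_0^\infty s_Q^{1/2}f_Q(s_Q\omega)e^{i\omega t_Q}\,\frac{X(\omega)}{\sigma(\omega)}\,d\omega .
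$$
Choose in each cell a point at which $\|h\|_Q$ is attained. The dual form of (12) then gives $\sum_Q\|h\|_Q^2\le C\|h\|_*^2$.

Formula (13) also bounds the variance of $\xi_Q$ on a neighborhood slightly larger than $U$. Expand the white noise in an orthonormal basis and apply the mean value inequality. This shows that $\xi_Q$ is almost surely holomorphic, with $\mathbb E\|\xi\|_Q^2\le C$. ∎

*Proof of Lemma 1(c).* The jets are jointly circular Gaussian, so it suffices to bound their covariance below by $cI$. Since $S\ge C_S^{-1}\sigma^2I$, we may treat a single channel. We need the reverse of (12) for separated cells, when each $f_Q$ is a combination, with a unit coefficient vector, of the six derivatives of (13) that occur in the jet.

These derivatives span the multiples of (13) by
$$
1,\quad\omega^\gamma,\quad\omega^{2\gamma},\quad\omega^{3\gamma},\quad\omega,\quad\omega^{1+\gamma}.
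$$
The exponents are distinct because $\gamma>1$. Linear independence and compactness give $\int_1^2|f_Q|^2\ge c$, uniformly in the point and the cell.

Multiply each $f_Q$ by a smooth cutoff that equals one on $[1/b,b]$ and vanishes outside $[1/(2b),2b]$. By the proof of (12), the part removed from the sum has norm $o(1)(\sum|c_Q|^2)^{1/2}$ as $b\to\infty$. Fix $b$ large.

The remaining terms for cells $P$ and $Q$ are orthogonal unless $s_P/s_Q$ lies between $1/(4b^2)$ and $4b^2$. In that case, two integrations by parts bound their inner product by $C_b(1+|t_P-t_Q|/s_Q)^{-2}$. The off-diagonal row sums of their Gram matrix therefore tend to zero as the separation $R_0$ grows. The diagonal entries are at least $c$, which gives the lower bound. ∎

## Appendix B: Construction of the Terminating Packets

This appendix proves Proposition 2. For large $\Lambda$ put
$$
\vartheta=\frac{\pi}{2\gamma},\qquad\omega_0=\Lambda^{1/\gamma}e^{-i\vartheta},\qquad g(r)=\Lambda\exp\{-\Lambda^2(r+r^{-1}-2)\},
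$$
so that $\omega_0^\gamma=-i\Lambda$. Define
$$
p_\Lambda(t,s)=\frac{s^\beta}{\omega_0}\int_0^\infty g(\omega/\omega_0)\,e^{i\omega t-(s\omega)^\gamma}d\omega .
$$
The packets will be of the form
$$
h(t,s)=\Lambda^{-2}\,a\,p_\Lambda(t-t_0,s), \tag{14}
$$
with $t_0\in[0,1]$ and with $a\in\mathbb C^N$ bounded in terms of $\mu$.

### 1. Decay

Because $\vartheta<\pi/2$, the function $g(\omega/\omega_0)$ and its derivative decay faster than any power at both ends of the positive axis. The second bound in Proposition 2(a) thus follows from (12).

For the first bound, we use the elementary estimate
$$
\int_0^\infty e^{-c(r+1/r+rx)}\,dr\le Ce^{-c\sqrt x},\qquad x\ge0 .
$$
Let $t$ and $s$ be complex, with $|\Im t|\le C|s|$ and $|\arg s|<\pi/(8\gamma)$. Rotate the contour through a small fixed angle having the sign of $\Re t$. The exponential factor is then at most
$$
\exp\{-c|\omega||\Re t|+C|s\omega|-c|s\omega|^\gamma\}.
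$$
Since $\gamma>1$, this gives
$$
|p_\Lambda(t,s)|\le C_\Lambda|s|^\beta\exp\{-c_\Lambda(|\Re t|+|s|)^{1/2}\}. \tag{15}
$$

For real $t\le0$ and $s>0$, the contour may be rotated as far as the ray through $\omega_0$. First take $\omega=\omega_0re^{i/\Lambda}$ with $r>0$. On this ray, for large $\Lambda$,
$$
|g|\le C\Lambda e^{-(r+1/r)/2},\qquad \Re\{(s\omega)^\gamma\}\ge(sr)^\gamma,\qquad \Re\{i\omega t\}\le-c\Lambda^{1/\gamma}r|t| .
$$
It follows, with constants independent of $\Lambda$, that
$$
|(s\partial_s)^jp_\Lambda(t,s)|\le C\Lambda^3s^\beta\exp\{-c(\Lambda^{1/\gamma}|t|+s)^{1/2}\},\qquad j\le2. \tag{16}
$$

To pass from the coordinates of $P$ to those of $Q$, put $\lambda=s_Q/s_P$. Then
$$
\kappa_P/\kappa_Q\le\lambda^{1/2}\max\{\lambda^\alpha,\lambda^{-\alpha}\}.
$$
On the complex neighborhood of $Q$, the modulus $|s|$ is comparable to $\lambda$, and
$$
|\Re t-t_0|+|s|\ge c\big(\lambda+|t_Q-t_P|/s_P\big)-C .
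$$
Since $\beta>\alpha$, (15) implies $\|h^P\|_Q\le C_1J(P,Q)$. In the same way, for any fixed $\delta>0$, (16) implies (6) at local times $t\le t_0-\delta$ once $\Lambda$ is large.

### 2. Local Form

Now take the contour $\omega=\omega_0r$, and put $r=1+x/\Lambda$. Then $g(r)\,dr=e^{-x^2/r}dx$, which is dominated by $e^{-x^2/(1+|x|)}dx$. For fixed $x$, we have $\Lambda r^\gamma=\Lambda+\gamma x+o(1)$ and $\omega_0(r-1)\to0$. Dominated convergence gives
$$
\partial_s^jp_\Lambda=(i\Lambda\gamma s^{\gamma-1})^j\big[V(s)e^{i\Lambda s^\gamma+i\omega_0t}+o(1)\big],\qquad j\le2, \tag{17}
$$
where $V(s)=\sqrt\pi\,s^\beta e^{-\gamma^2s^{2\gamma}/4}$. The error is uniform for $-1\le t\le0$ and $1/2\le s\le5/2$.

### 3. Confinement of the Ridge

Work in the local coordinates of $P$. Choose $z_0=(t_0,s_0)\in\Gamma\cap P$, and put $m=-F_s(z_0)\ge\mu$. Since $m\le\|w\|\,\|w_{ss}\|$ at this point, $\|w(z_0)\|\ge c\mu^2$.

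We have $F_s\le-\mu/2$ on a square of half-side $\varrho=c\mu^3$ about $z_0$, and there the ridge has slope at most $C\mu^{-3}$. For a suitable $\delta=c\mu^6$, it stays within $\varrho/2$ of $s_0$ while crossing the box
$$
[t_0-\delta,t_0]\times[s_0-\varrho,s_0+\varrho]\subset P' .
$$
Let $t^P$ be the time corresponding to $t_0-\delta$.

Take $\Lambda\in\{\Lambda_0/2,\Lambda_0\}$, and suppose that $v$ differs from $w+h$ by at most $2\Lambda_0^{-2}$ in the local norm. All error terms below are uniform as $\Lambda_0\to\infty$ with $\mu$ fixed. By (17), on the box,
$$
\widetilde F=F+\Re\{w^Hh_s\}+O(\Lambda^{-2}),\qquad \widetilde F_s=F_s+\Re\{w^Hh_{ss}\}+O(\Lambda^{-1}). \tag{18}
$$
Thus $\widetilde F-F=O(\Lambda^{-1})$, and every zero of $\widetilde F$ in the box lies within $O(\Lambda^{-1})$ of $\hat s(t)$.

On the left side of the box, (16) shows that $\widetilde F_s<0$. The shadow therefore exists and lies on that side. Its ridge cannot leave through the top or bottom of the box. It remains to choose $a$ and $\Lambda$ so that this ridge cannot reach time $t_0$.

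### 4. Termination

Let $\zeta>0$ be a small constant depending only on $\gamma$, and put $t_1=t_0-\zeta\Lambda_0^{-1/\gamma}$. For a phase $\varphi$ to be chosen, define
$$
y(t,s)=\Lambda s^\gamma+\Lambda^{1/\gamma}(t-t_0)\cos\vartheta+\varphi,\qquad\theta(t)=y(t,\hat s(t)),
$$
$$
b(t)=(1+\zeta)\exp\{\Lambda^{1/\gamma}(t-t_1)\sin\vartheta\}.
$$
On $[t_1,t_0]$ we have $1+\zeta\le b\le1+3\zeta$. In (14) take
$$
a=-\frac{m\,b(t_0)\,e^{i\varphi}\,w(z_0)}{V(s_0)\,(\gamma s_0^{\gamma-1})^2\,\|w(z_0)\|^2},
$$
which is bounded in terms of $\mu$. For $t\in[t_1,t_0]$ and $s-\hat s(t)=O(\Lambda^{-1})$, (17) and (18) give
$$
\frac{\Lambda\gamma s_0^{\gamma-1}}{m}\,\widetilde F=\theta-y+b\sin y+o(1),\qquad\frac{\widetilde F_s}{m}=b\cos y-1+o(1). \tag{19}
$$

Let $D_\Lambda=\theta(t_0)-\theta(t_1)$. The motion of the ridge cancels in the combination
$$
2D_{\Lambda_0/2}-D_{\Lambda_0}=(2^{1-1/\gamma}-1)\,\zeta\cos\vartheta .
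$$
Since $\gamma>1$, one of the two values of $\Lambda$ gives $|D_\Lambda|\ge c_\gamma\zeta$ with $c_\gamma>0$. Take that value, and choose $\varphi$ so that $\theta(t_0)=-\theta(t_1)$.

Suppose that the perturbed ridge reaches $t_0$. The function $y-b\sin y$ is odd in $y$, and is at least $-C\zeta^{3/2}$ for $y\ge0$. For small $\zeta$, the first relation in (19) therefore forces $y$ to have the sign of $\theta$ on the ridge at both $t_1$ and $t_0$. Hence $y=0$ somewhere on the ridge between these times. The second relation gives $\widetilde F_s/m\ge\zeta+o(1)>0$ there, which is impossible at a ridge point. The ridge thus ends in the box.

Finally, fix $\Lambda_0$ large. The parameters $(a,t_0)$ range over a compact set. Replace them by the points of a finite net, rounding $t_0$ upward, so that $h$ changes by at most $\Lambda_0^{-2}$ in the local norm. Rounding upward preserves (6). Proposition 2 follows with $\epsilon'=\Lambda_0^{-2}$. ∎
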